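\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\1}{\mathbf 1}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\IA}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Minimax optimality of momentum SGD]{Momentum stochastic gradient descent is minimax optimal in the overparametrized setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
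We consider objective functions that satisfy the Polyak-\L ojasiewicz inequality with constant $L$, have curvature between $-\rho$ and $C_L$, and are observed through stochastic gradients whose variance is at most $\sigma$ times the loss. With $B$ gradients per step, the best possible exponential rate of convergence is, up to universal constants, the reciprocal of
\[
\frac{\sqrt{C_L(L+\rho)}}{L}+\frac{\sigma(L+\rho)}{BL^2}.
\]
This rate is attained by stochastic gradient descent with Nesterov momentum and constant hyperparameters. No randomized algorithm is faster, even asymptotically. This determines how much momentum gains over optimally tuned stochastic gradient descent at every batch size. For least-squares regression with a nonlinear model, we prove the same rate for Polyak's momentum. In continuous time, we obtain a rate and a friction threshold that do not depend on $C_L$.
\end{abstract}

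\maketitle

\section{Introduction}
Large models are usually trained by stochastic gradient descent (SGD) with momentum. When the model can fit the data exactly, the problem is commonly described by two properties: the loss $f$ satisfies a Polyak-\L ojasiewicz inequality (PL-inequality), and the variance of the stochastic gradient is bounded by a multiple of $f$.

Gess and Kassing~\cite{GK} proved explicit exponential rates for momentum stochastic gradient descent (MSGD) under these assumptions, with the aim of explaining the advantage of momentum. Their bounds can favor MSGD when both methods use the same small step-size. They leave open whether momentum improves on well-tuned SGD, by how much, and whether another method would be better still. Without noise, the PL-inequality and a Lipschitz gradient alone allow no improvement~\cite{YFL}. We answer the three questions in terms of one further parameter, the size $\rho$ of the negative curvature.

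Fix $0<L\le C_L$, $0\le\rho\le C_L$ and $\sigma\ge0$. Let $\cP_d$ be the class of pairs $(f,G)$ with the following properties. The function $f:\R^d\to[0,\infty)$ has a $C_L$-Lipschitz continuous gradient, $f+\frac\rho2|\cdot|^2$ is convex, and for all $x\in\R^d$
\begin{equation}\label{eq:class}
\begin{gathered}
|\nabla f(x)|^2\ge 2Lf(x),\\
\E[G(x,\xi)]=\nabla f(x),\qquad \E[|G(x,\xi)-\nabla f(x)|^2]\le\sigma f(x),
\end{gathered}
\end{equation}
where $\xi$ is a random sample. For $\rho=C_L$ the convexity requirement is automatic, and we recover the global version of the setting of~\cite{GK}.

Given a step-size $\gamma>0$ and a friction parameter $0<\mu\le1/\gamma$, set $\beta=1-\gamma\mu$. The MSGD scheme starts from a deterministic $X_0$ and $V_0=0$ and reads
\begin{equation}\label{eq:MSGD}
\begin{split}
Y_n&=X_n+\theta\beta\gamma V_n,\\
V_{n+1}&=\beta V_n-\gamma\nabla f(Y_n)+\gamma D_{n+1},\\
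X_{n+1}&=X_n+\gamma V_{n+1}.
\end{split}
\end{equation}
Here $\theta\in\{0,1\}$, and $(D_n)_{n\in\N}$ are $L^2$-martingale differences for a filtration $(\cF_n)_{n\in\N_0}$. The choice $\theta=0$ is Polyak's momentum, studied in~\cite{GK}, and $\theta=1$ is Nesterov's momentum. In both cases the learning rate is $\gamma^2$ and the momentum coefficient is $\beta$. The scheme has batch size $B$ if $\nabla f(Y_n)-D_{n+1}$ is the average of $B$ independent stochastic gradients at $Y_n$.

We compare \eqref{eq:MSGD} with all \emph{algorithms of batch size $B$}. In each round, such an algorithm queries $B$ points. For each of them it receives the exact value $f(x)$ and a stochastic gradient $G(x,\xi)$ with a fresh sample $\xi$. The queries, and the output $X_n$ after $n$ rounds, are arbitrary measurable functions of a random seed and of the answers from earlier rounds. Set
\begin{equation}\label{eq:N}
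\Lambda=L+\rho\qquad\text{and}\qquad N_*=\frac{\sqrt{C_L\Lambda}}{L}+\frac{\sigma\Lambda}{BL^2}.
\end{equation}

\begin{theorem}\label{thm:main}(See Corollary~\ref{cor:tuned} and Theorem~\ref{thm:lower})
There are universal constants $c,C>0$ such that the following holds for every $B\in\N$.
\begin{enumerate}
\item[(i)] For every $d$ and every $(f,G)\in\cP_d$, the scheme \eqref{eq:MSGD} with $\theta=1$, batch size $B$ and
\begin{equation}\label{eq:tuning}
\mu=\sqrt\Lambda,\qquad\gamma=\frac{\sqrt\Lambda}{32LN_*}
\end{equation}
satisfies $\E[f(X_n)]\le10\,e^{-n/(640N_*)}f(X_0)$ for all $n\in\N_0$.
\item[(ii)] If $C_L\ge CL$, there is a dimension $d\le CBN_*^5$ with the following property. For every algorithm of batch size $B$ there is $(f,G)\in\cP_d$ with $f(0)>0$ and $\E[f(X_n)]\ge c\,e^{-Cn/N_*}f(0)$ for all $n\in\N_0$.
\end{enumerate}
\end{theorem}

Thus restarts, inner loops, line searches and adaptive step-sizes improve on constant momentum by at most a constant factor on this class. The friction in \eqref{eq:tuning} and the cost of the noise in \eqref{eq:N} are governed by the negative curvature, and not by $C_L$. For SGD with the best constant step-size, the first term of $N_*$ becomes $C_L/L$ and the second is unchanged. Hence momentum gains nothing at small batch sizes and a factor $\sqrt{C_L/\Lambda}$ at large ones, see Remark~\ref{rem:SGD}.

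Polyak's momentum does not accelerate on all smooth strongly convex functions~\cite{GTD}. We show that it does accelerate in the application that motivates~\cite{GK}. Let $R_i(x)$ be the difference between the prediction of a model with parameter $x$ and the label at the $i$-th of $N$ data points. Write $R=N^{-1/2}(R_1,\dots,R_N)$ and $f=\frac12|R|^2$. The stochastic gradient is $\nabla\frac12|R_i|^2$ for a uniformly chosen index $i$.

\begin{theorem}\label{thm:reg}
Let $\eps\in(0,1)$ and $f(X_0)>0$. On the open ball of radius $130\eps^{-1}\sqrt{f(X_0)/L}$ around $X_0$, assume that the Jacobian $R'$ is $M$-Lipschitz continuous, that the eigenvalues of $R'R'^\dagger$ lie in $[L,\bar L]$, and that $\|R_i'\|^2\le S$ for all $i$. Define $N_*,\mu,\gamma$ by \eqref{eq:N} and \eqref{eq:tuning} with
\[
\rho=15\eps^{-1}M\sqrt{f(X_0)},\qquad C_L=C(\bar L+\rho),\qquad\sigma=2S,
\]
where $C\ge1$ is a suitable universal constant. Run \eqref{eq:MSGD} with batch size $B$ and either $\theta=0$ or $\theta=1$. Then, with probability at least $1-\eps$, the sequence $(X_n)$ converges and
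\[
f(X_n)\le50\eps^{-2}e^{-n/(640N_*)}f(X_0)\qquad\text{for all }n\in\N_0.
\]
\end{theorem}

If $130M\sqrt{f(X_0)}\le\eps L$, the lower eigenvalue bound on the ball follows from $R'R'^\dagger\ge4L$ at $X_0$ alone. Up to constants, this is the condition under which the unaccelerated rate of gradient descent is proved in~\cite{OS}. In that case $N_*\asymp\sqrt{\bar L/L}+S/(BL)$. The theorem also applies outside this almost linear regime. As long as the eigenvalue bounds hold on the ball, large batches give $N_*\ll\bar L/L$ whenever $L$ and $\rho$ are small compared with $\bar L$.

For the continuous-in-time model, \cite{GK} proves convergence for $\mu>C_L\sigma/(4L)$ and, for small noise, a rate of order $L/\sqrt{C_L}$. Theorem~\ref{thm:SDE} replaces $C_L$ by $\Lambda$ in both expressions, at the price of numerical constants.

The upper bounds rest on one geometric observation. We compare the iterate not with a minimizer but with its own proximal point. This point moves and may jump, but updating it never increases the Lyapunov function (Lemma~\ref{lem:switch}). For the lower bound we nest rescaled random copies of one building block. This produces a single function, in a fixed dimension, that is hard at every accuracy.

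\textbf{Overview of the literature:}
Under \eqref{eq:class}, the bounds of \cite{BBM,Woj} for SGD give the time scale $C_L/L+\sigma C_L/L^2$. The Lyapunov function of~\cite{GK}, like that of~\cite{AGV} for the heavy-ball ODE, contains the term $\langle\nabla f(X),V\rangle$. Differentiating this term is what brings $C_L$ into their rates.

Near a minimum at which $f$ has additional smoothness, the rates known for quadratics hold asymptotically. This is shown in \cite{KW,FY} for deterministic momentum methods and in \cite{KK} for SGD. Theorem~\ref{thm:lower} shows that for merely Lipschitz gradients the effect of $\rho$ persists in the asymptotic rate. Non-asymptotic acceleration is known for convex functions with quadratic growth~\cite{ADLR} and under conditions that make the gradient point towards a minimizer~\cite{GW,Her}. The role of the batch size has been studied for quadratics in \cite{BCW,MMNK}, and deterministic acceleration for very wide networks in~\cite{WLA}.

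It is known that small negative curvature can be exploited. For $\sigma=0$, the double-loop proximal method of \cite{CDHS18}, combined with the PL-inequality, gives the first term of \eqref{eq:N} up to logarithms. The Moreau envelope serves as a Lyapunov function for weakly convex stochastic problems in~\cite{DD}, and for momentum methods in~\cite{MJ}, where sublinear rates are obtained. We combine this idea with Nesterov's classical potential, whose reference point also moves in~\cite{ADLR,GW}, and with the energy estimate of~\cite{JNJ}. For $\theta=0$ we use a modified energy of St\"ormer--Verlet type. Such energies are applied to strongly convex heavy-ball problems in~\cite{Ver}.

The lower bound for $\rho=C_L$, $\sigma=0$ and deterministic algorithms is due to Yue, Fang and Lin~\cite{YFL}. Lower bounds under the PL-inequality have since been proved for bounded variance~\cite{MKT}, heavy-tailed noise~\cite{OW} and finite sums~\cite{PTJ}. Our construction borrows smoothed maxima of affine functions from~\cite{GN}, non-convex chains from~\cite{CDHS20}, random directions from~\cite{WS}, and the hiding of one gradient component behind a coin flip from~\cite{ACD}. Geometrically decreasing scales appear in \cite{YFL,OW}.

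Our lower bound concerns the class $\cP_d$. The hard oracle is not the gradient of a smooth sample loss, and we do not claim optimality within the subclass of regression problems.

\textbf{Structure of the paper:}
Section~\ref{sec:ERM} states local assumptions and verifies them for regression. Sections~\ref{sec:discrete} and~\ref{sec:SDE} contain the upper bounds in discrete and continuous time. Section~\ref{sec:lower} contains the lower bound.

\textbf{Notation:}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. A matrix $A$ has transpose $A^\dagger$ and operator norm $\|A\|$. We abbreviate $\E_n=\E[\,\cdot\,|\cF_n]$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\section{Negative curvature and noise in empirical risk minimization}\label{sec:ERM}
Unless stated otherwise, $f:\R^d\to[0,\infty)$ has a $C_L$-Lipschitz continuous gradient. From $f(x-\nabla f(x)/C_L)\ge0$ we get
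\begin{equation}\label{eq:inverse}
|\nabla f|^2\le2C_Lf,\qquad\text{so that $\sqrt f$ is $\sqrt{C_L/2}$-Lipschitz continuous.}
\end{equation}
The remaining assumptions are imposed only on a closed set $\cD\subset\R^d$ containing $X_0$.
\begin{enumerate}
\item[(A1)] $|\nabla f|^2\ge2Lf$ on $\cD$, and solutions of $\dot x_t=-\nabla f(x_t)$ that start in $\cD$ stay in $\cD$.
\item[(A2)] For $x,y\in\cD$,
\[
f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle-\tfrac\rho2|y-x|^2.
\]
\item[(A3)] For $x,y\in\cD$,
\[
f(y)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\tfrac\tau2|y-x|^2.
\]
\end{enumerate}
Every sublevel set has the invariance property in (A1). Condition (A3) bounds the error of the trapezoidal rule and is needed only for $\theta=0$. It always holds with $\tau=C_L$, and with $\tau=0$ for quadratics.

In the regression problem, $\nabla f=R'^\dagger R$. Hence $R'R'^\dagger\ge L$ implies the PL-inequality, and $\|R_i'\|^2\le S$ bounds the second moment of the stochastic gradient by $2Sf$. The constants $\rho$ and $\tau$ are controlled by the residual, however large the Jacobian is.

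\begin{lemma}\label{lem:LS}
Let $f=\frac12|R|^2$, where $R'$ is $M$-Lipschitz continuous on a convex open set containing $\cD$. If $|R|\le h$ on $\cD$, then (A2) and (A3) hold with $\rho=\tau=Mh$.
\end{lemma}

\begin{proof}
Let $x,y\in\cD$ and $z\in\{x,y\}$. Since $|R(y)-R(x)-R'(z)(y-x)|\le\frac M2|y-x|^2$, we have
\[
\bigl|\langle R(z),R(y)-R(x)\rangle-\langle\nabla f(z),y-x\rangle\bigr|\le\tfrac{Mh}2|y-x|^2 .
\]
Both claims now follow from
\[
f(y)-f(x)=\tfrac12\langle R(x)+R(y),R(y)-R(x)\rangle\ge\langle R(x),R(y)-R(x)\rangle.\qedhere
\]
\end{proof}

The PL-inequality enters the convergence rate only through the next lemma.

\begin{lemma}\label{lem:env}
Assume (A1). For $\lambda>0$ and $x\in\cD$,
\[
\min_{p\in\cD}\Bigl(f(p)+\frac\lambda2|x-p|^2\Bigr)\le\frac\lambda{\lambda+L}f(x).
\]
\end{lemma}

\begin{proof}
We may assume $f(x)>0$. Along the gradient flow started at $x$ we have $f(x_t)\le e^{-2Lt}f(x)$ and, as long as $f(x_t)>0$,
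\begin{equation}\label{eq:length}
\frac d{dt}\sqrt{2f(x_t)/L}=-\frac{|\nabla f(x_t)|^2}{\sqrt{2Lf(x_t)}}\le-|\dot x_t|.
\end{equation}
Let $s=\lambda/(\lambda+L)$ and choose $t$ with $f(x_t)=s^2f(x)$. Then $|x_t-x|^2\le\frac2L(1-s)^2f(x)$. The point $p=x_t$ gives the claim, because $s^2+\frac\lambda L(1-s)^2=s$.
\end{proof}

\section{Convergence rates in discrete time}\label{sec:discrete}
We first state a local result for fixed hyperparameters. Let $\IA_n=\{X_i,Y_i\in\cD\text{ for }i=0,\dots,n\}$, let $\IA_{-1}$ be the sure event, and set
\begin{equation}\label{eq:m}
m=\frac{\mu L}{4(\mu^2+4\Lambda)}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). If $\theta=0$ assume also (A3), and if $\theta=1$ set $\tau=0$. Suppose that $\E_n[|D_{n+1}|^2]\le\sigma f(Y_n)$ on $\IA_n$ for all $n$, and that
\begin{equation}\label{eq:cond}
\gamma\mu\le1,\qquad8\gamma\sqrt{C_L}\le1,\qquad16\gamma\beta(\rho+\tau)\le\mu,\qquad16\gamma\sigma\Lambda\le\mu L.
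\end{equation}
Then:
\begin{enumerate}
\item[(i)] For all $n\in\N_0$,
\[
\E\bigl[\1_{\IA_{n-1}}\bigl(f(X_n)+\tfrac12|V_n|^2\bigr)\bigr]\le2\Bigl(4+\frac{\mu^2}\Lambda\Bigr)(1-\gamma m)^nf(X_0).
\]
\item[(ii)] Almost surely on $\bigcap_n\IA_n$, the sequence $(X_n)$ converges to a zero of $f$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tuned}
Assume (A1), (A2) and, if $\theta=0$, (A3) with $\tau=\rho$. Suppose that $\E_n[|D_{n+1}|^2]\le\frac\sigma Bf(Y_n)$ on $\IA_n$. Then the hyperparameters \eqref{eq:tuning} give
\[
\E[\1_{\IA_{n-1}}f(X_n)]\le10\,e^{-n/(640N_*)}f(X_0).
\]
\end{corollary}

Theorem~\ref{thm:main}(i) is the case $\cD=\R^d$, $\theta=1$.

\begin{remark}
In terms of the learning rate $\eta=\gamma^2$, the rate per step is
\[
\gamma m\asymp\frac{\eta L(1-\beta)}{(1-\beta)^2+\eta\Lambda}.
\]
Under \eqref{eq:cond}, the guarantee is therefore that of an effective learning rate $\eta/(1-\beta)$, as long as $1-\beta\ge\sqrt{\eta\Lambda}$.
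\end{remark}

\begin{remark}\label{rem:SGD}
For $\gamma\mu=1$, the scheme \eqref{eq:MSGD} is SGD with learning rate $\eta=\gamma^2$. With batch size $B$, Theorem~\ref{thm:upper} gives a rate of at least $\eta L/5$ per step for $\eta\le\min\bigl(\frac1{64C_L},\frac{BL}{16\sigma\Lambda}\bigr)$. The resulting time scale is
\[
N_{\mathrm{SGD}}=\frac{C_L}L+\frac{\sigma\Lambda}{BL^2}.
\]
For $C_L\ge CL$, no constant learning rate does better on the whole class. The first term is forced by a quadratic with eigenvalues $L$ and $C_L$, and the second by Theorem~\ref{thm:lower}. The gain from momentum is thus
\[
\frac{N_{\mathrm{SGD}}}{N_*}\asymp
\begin{cases}
1,&B\le B_1,\\
B/B_1,&B_1\le B\le B_2,\\
\sqrt{C_L/\Lambda},&B\ge B_2,
\end{cases}
\qquad B_1=\frac{\sigma\Lambda}{LC_L},\quad B_2=\frac\sigma L\sqrt{\frac\Lambda{C_L}}.
\]
No algorithm profits, beyond a constant factor, from batch sizes above $B_2$. The advantage of MSGD for large noise found in~\cite{GK} refers to a common value of $\gamma$ for both methods. It reduces to a constant factor once SGD is tuned.
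\end{remark}

\subsection{Lyapunov estimates}
Throughout this subsection the assumptions of Theorem~\ref{thm:upper} are in force. Put
\[
\alpha=\gamma\mu=1-\beta,\qquad\lambda=L+2\rho,\qquad q=\frac L{\lambda+L}=\frac L{2\Lambda}\le\frac12 .
\]
Let $P_n$ be a minimizer of $p\mapsto f(p)+\frac\lambda2|X_n-p|^2$ over $\cD$, chosen as a Borel function of $X_n$. By Lemma~\ref{lem:env},
\begin{equation}\label{eq:prox}
f(P_n)+\tfrac\lambda2|X_n-P_n|^2\le(1-q)f(X_n)\qquad\text{if }X_n\in\cD.
\end{equation}
The point at which the iterates would come to rest if no further force acted is $Z_n=X_n+\beta V_n/\mu$. From \eqref{eq:MSGD},
\begin{equation}\label{eq:Z}
Z_{n+1}=X_n+\frac1\alpha(X_{n+1}-X_n)=Z_n-\frac\gamma\mu\bigl(\nabla f(Y_n)-D_{n+1}\bigr).
\end{equation}
With $X_{-1}=X_0$, define
\[
Q_n=\begin{cases}
f(X_n),&\theta=1,\\
\frac{1+\beta}2f(X_{n-1})+\frac\gamma2\langle\nabla f(X_{n-1}),V_n\rangle,&\theta=0,
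\end{cases}
\]
and $W_n=\frac1\lambda f(P_n)+\frac12|Z_n-P_n|^2$. The energy and the Lyapunov function are
\[
H_n=f(X_n)+\tfrac12|V_n|^2\qquad\text{and}\qquad E_n=2Q_n+\tfrac12|V_n|^2+\mu^2W_n .
\]

\begin{lemma}\label{lem:compare}
One always has $f(Y_n)\le2H_n$ and $H_n\le2E_n$. If $X_n\in\cD$, then $E_n\le(4+\mu^2/\Lambda)H_n$.
\end{lemma}

\begin{proof}
Let $a=\sqrt{f(X_n)}$ and $b=|V_n|/\sqrt2$, so that $H_n=a^2+b^2$. By \eqref{eq:inverse} and \eqref{eq:cond}, both $\sqrt{f(Y_n)}$ and $a'=\sqrt{f(X_{n-1})}$ differ from $a$ by at most $b/8$. This gives the first claim. For $\theta=0$ it also gives
\[
\bigl|Q_n-\tfrac{1+\beta}2a^2\bigr|\le|a'^2-a^2|+\tfrac18a'b\le\tfrac38ab+\tfrac1{32}b^2\le\tfrac14H_n .
\]
Hence $f(X_n)-\frac12H_n\le2Q_n\le2f(X_n)+\frac12H_n$ for both values of $\theta$, and $E_n\ge\frac12H_n$ follows. If $X_n\in\cD$, then \eqref{eq:prox} and $1-q=\lambda/(2\Lambda)$ yield
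\[
\mu^2W_n\le\frac{\mu^2}\lambda f(P_n)+\mu^2|X_n-P_n|^2+|V_n|^2\le\frac{\mu^2}\Lambda f(X_n)+|V_n|^2 .
\]
This proves the last claim.
\end{proof}

\begin{lemma}\label{lem:switch}
For all $n$, $\;W_{n+1}\le\frac1\lambda f(P_n)+\frac12|Z_{n+1}-P_n|^2$.
\end{lemma}

\begin{proof}
The function
\[
z\mapsto\tfrac1\lambda f(P_{n+1})+\tfrac12|z-P_{n+1}|^2-\tfrac1\lambda f(P_n)-\tfrac12|z-P_n|^2
\]
is affine. By the minimality of $P_n$ and $P_{n+1}$, it is non-negative at $X_n$ and non-positive at $X_{n+1}$. By \eqref{eq:Z} and $\alpha\le1$, the point $Z_{n+1}$ lies on the ray from $X_n$ through $X_{n+1}$, at or beyond $X_{n+1}$. So the function is non-positive there.
\end{proof}

\begin{proposition}\label{prop:step}
On $\IA_n$ one has $\E_n[E_{n+1}]\le(1-\gamma m)E_n-\frac{\gamma\mu}8|V_n|^2$.
\end{proposition}

\begin{proof}
We work on $\IA_n$ and write $g=\nabla f(Y_n)$ and $v=\E_n[|D_{n+1}|^2]$. We first show that
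\begin{equation}\label{eq:Q}
\begin{split}
\E_n[Q_{n+1}]\le{}&Q_n+\beta\gamma\langle g,V_n\rangle-\frac{\gamma^2}2|g|^2+\frac{\gamma^2}2v\\
&+\Bigl(\frac{\beta(\rho+\tau)}2+\frac{\alpha C_L}4\Bigr)\gamma^2|V_n|^2 .
\end{split}
\end{equation}
For $\theta=1$ we have $X_{n+1}=Y_n-\gamma^2(g-D_{n+1})$. Since $\gamma^2C_L\le1$,
\[
\E_n[f(X_{n+1})]\le f(Y_n)-\tfrac{\gamma^2}2|g|^2+\tfrac{\gamma^2}2v .
\]
By (A2), $f(Y_n)\le f(X_n)+\beta\gamma\langle g,V_n\rangle+\frac\rho2\beta^2\gamma^2|V_n|^2$, and \eqref{eq:Q} follows.

For $\theta=0$ we have
\[
\E_n[Q_{n+1}]=\tfrac{1+\beta}2f(X_n)+\tfrac{\beta\gamma}2\langle g,V_n\rangle-\tfrac{\gamma^2}2|g|^2 .
\]
We bound $f(X_n)-f(X_{n-1})$ by (A3) with weight $\beta$, and by the upper Taylor estimate at $X_{n-1}$ with weight $\alpha/2$. The weights add up to $(1+\beta)/2$, so
\[
\tfrac{1+\beta}2f(X_n)\le Q_n+\tfrac{\beta\gamma}2\langle g,V_n\rangle+\bigl(\tfrac{\beta\tau}2+\tfrac{\alpha C_L}4\bigr)\gamma^2|V_n|^2 .
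\]
This gives \eqref{eq:Q} again.

Next, by \eqref{eq:MSGD}, Lemma~\ref{lem:switch} and \eqref{eq:Z},
\begin{align*}
\tfrac12\E_n[|V_{n+1}|^2]&=\tfrac{\beta^2}2|V_n|^2-\beta\gamma\langle g,V_n\rangle+\tfrac{\gamma^2}2(|g|^2+v),\\
\mu^2\E_n[W_{n+1}]&\le\mu^2W_n-\beta\gamma\langle g,V_n\rangle-\alpha\langle g,X_n-P_n\rangle+\tfrac{\gamma^2}2(|g|^2+v).
\end{align*}
When we add these two lines to twice \eqref{eq:Q}, the terms $\langle g,V_n\rangle$ and $|g|^2$ cancel. Since $1-\beta^2\ge\alpha$,
\begin{equation}\label{eq:sum}
\begin{split}
\E_n[E_{n+1}]\le{}&E_n-\alpha\langle g,X_n-P_n\rangle+2\gamma^2v\\
&-\Bigl(\frac\alpha2-\beta(\rho+\tau)\gamma^2-\frac\alpha2C_L\gamma^2\Bigr)|V_n|^2 .
\end{split}
\end{equation}

Split $X_n-P_n=(X_n-Y_n)+(Y_n-P_n)$. We use the upper Taylor estimate at $Y_n$ for the first part and (A2) for the second:
\begin{align*}
\langle g,X_n-P_n\rangle&\ge f(X_n)-\tfrac{C_L}2\gamma^2|V_n|^2-f(P_n)-\tfrac\rho2|Y_n-P_n|^2\\
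&\ge f(X_n)-f(P_n)-\rho|X_n-P_n|^2-\tfrac32C_L\gamma^2|V_n|^2\\
&\ge qf(X_n)-\tfrac32C_L\gamma^2|V_n|^2 .
\end{align*}
Here we used $\rho\le C_L$, then $\rho\le\lambda/2$ and \eqref{eq:prox}.

By \eqref{eq:cond} and Lemma~\ref{lem:compare},
\[
\beta(\rho+\tau)\gamma^2+2\alpha C_L\gamma^2\le\frac\alpha{16}+\frac\alpha{32}\le\frac\alpha8,\qquad 2\gamma^2v\le4\gamma^2\sigma H_n\le\frac{\alpha q}2H_n .
\]
Inserting these bounds in \eqref{eq:sum} and using $q\le\frac12$, we get
\begin{align*}
\E_n[E_{n+1}]&\le E_n-\alpha qf(X_n)-\frac{3\alpha}8|V_n|^2+\frac{\alpha q}2H_n\\
&\le E_n-\frac{\alpha q}2H_n-\frac\alpha8|V_n|^2 .
\end{align*}
Finally, $\frac{\alpha q}2H_n\ge\gamma mE_n$ by Lemma~\ref{lem:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The events $\IA_n$ decrease and $E_n\ge0$. Proposition~\ref{prop:step} therefore gives $\E[\1_{\IA_{n-1}}E_n]\le(1-\gamma m)^nE_0$, and (i) follows from Lemma~\ref{lem:compare}. By (i), the sum $\sum_n\1_{\IA_{n-1}}(\gamma|V_n|+f(X_n))$ has finite expectation. This implies (ii).
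\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
We have $\gamma^{-1}=32\bigl(\sqrt{C_L}+\sigma\sqrt\Lambda/(BL)\bigr)$. Since $\Lambda\le2C_L$ and $\rho\le\sqrt{C_L\Lambda}$, condition \eqref{eq:cond} holds with $\sigma/B$ in place of $\sigma$. Moreover, $m=L/(20\sqrt\Lambda)$, so $\gamma m=1/(640N_*)$.
\end{proof}

\subsection{The regression problem}
It remains to show that MSGD stays in the region where the assumptions hold. The velocity term in Proposition~\ref{prop:step} bounds the length of the trajectory.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $s=5\sqrt{f(X_0)}/\eps$ and $r=13s/\sqrt L$, so that the hypotheses hold on the open ball of radius $2r$. Set
\[
\cD=\bigl\{x:\ f(x)\le4s^2,\ |x-X_0|+\sqrt{2f(x)/L}\le r\bigr\}.
\]
By \eqref{eq:length}, this set satisfies (A1). On $\cD$ we have $M|R|\le\sqrt8Ms\le\rho$, so Lemma~\ref{lem:LS} gives (A2) and (A3) with $\tau=\rho$.

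We now modify $f$ away from $\cD$ to make its gradient globally Lipschitz. Let $\pi(x)=X_0+\varphi(|x-X_0|/r)(x-X_0)$, where $\varphi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,\frac43]$ and $0$ on $[\frac53,\infty)$. Let $\chi$ be smooth, equal to the identity on $[0,5s^2]$ and constant on $[6s^2,\infty)$, with $0\le\chi'\le1$ and $|\chi''|\le C/s^2$. Then $\tilde f=\chi(\frac12|R\circ\pi|^2)$ is non-negative and agrees with $f$ near $\cD$.

The Jacobian of $R\circ\pi$ has norm at most $C\bar L^{1/2}$ and Lipschitz constant at most $C(M+\bar L^{1/2}/r)$. Also, $\tilde f$ is constant where $|R\circ\pi|^2\ge12s^2$. Hence $\nabla\tilde f$ has Lipschitz constant at most
\[
C(\bar L+sM+s\bar L^{1/2}/r)\le C(\bar L+\rho)=C_L .
\]

Let $T_\cD$ be the first $n$ with $X_n\notin\cD$ or $Y_n\notin\cD$. Up to and including this time, the iterates are those of \eqref{eq:MSGD} for $\tilde f$. We define $E_n$ with $\tilde f$ and apply Proposition~\ref{prop:step}. Note that $E_0\le5f(X_0)$ and $m\mu/8=L/160$. On $\IA_n\cap\{E_n>0\}$, the concavity of the square root gives
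\[
\E_n\bigl[\sqrt{E_{n+1}}\bigr]\le\sqrt{E_n}-\gamma\,\frac{mE_n+\frac\mu8|V_n|^2}{2\sqrt{E_n}}\le\sqrt{E_n}-\frac{\sqrt L}{13}\gamma|V_n| .
\]
The outer inequality also holds if $E_n=0$. Thus
\[
U_n=\sqrt{E_n}+\frac{\sqrt L}{13}\sum_{i<n}\gamma|V_i|\qquad\text{and}\qquad(1-\gamma m)^{-n}E_n,
\]
both stopped at $T_\cD$, are non-negative supermartingales. By the maximal inequality, they stay below $s$ and $s^2$, respectively, with probability at least $1-\eps/\sqrt5-\eps^2/5\ge1-\eps$.

On this event, let $n\le T_\cD$ be finite and let $z\in\{X_n,Y_n\}$. Lemma~\ref{lem:compare} gives $\tilde f(z)\le4E_n\le4s^2$ and $|V_n|\le2\sqrt{E_n}$. Since $8\gamma\sqrt L\le1$,
\[
|z-X_0|+\sqrt{2\tilde f(z)/L}\le\sum_{i<n}\gamma|V_i|+2\gamma|V_n|+\sqrt{8E_n/L}\le\frac{13U_n}{\sqrt L}\le r .
\]
It follows that $\pi(z)=z$, $\tilde f(z)=f(z)$ and $z\in\cD$. Therefore $T_\cD=\infty$, the trajectory has finite length, and $f(X_n)\le2s^2(1-\gamma m)^n$ for all $n$.
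\end{proof}

\section{Convergence rates in continuous time}\label{sec:SDE}
Let $\Sigma:\R^d\to\R^{d\times d'}$ be Lipschitz continuous and let $(\mathsf W_t)_{t\ge0}$ be a standard Brownian motion in $\R^{d'}$. The diffusion model of~\cite{GK} is
\begin{equation}\label{eq:SDE}
dX_t=V_t\,dt,\qquad dV_t=-(\mu V_t+\nabla f(X_t))\,dt+\Sigma(X_t)\,d\mathsf W_t .
\end{equation}
We start it from $(X_0,0)$ and denote by $T_\cD$ the exit time of $(X_t)$ from the interior of $\cD$.

\begin{theorem}\label{thm:SDE}
Assume (A1) and (A2), and let $\operatorname{tr}(\Sigma\Sigma^\dagger)\le\sigma f$ on $\cD$. If $\mu>0$ satisfies $\mu\ge16\sigma\Lambda/L$, then, with $m$ as in \eqref{eq:m},
\[
\E\bigl[\1_{\{T_\cD>t\}}\bigl(f(X_t)+\tfrac12|V_t|^2\bigr)\bigr]\le2\Bigl(4+\frac{\mu^2}\Lambda\Bigr)e^{-mt}f(X_0)\qquad\text{for all }t\ge0.
\]
In particular, if $16\sigma\le L/\sqrt\Lambda$, the friction $\mu=\sqrt\Lambda$ gives the rate $L/(20\sqrt\Lambda)$.
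\end{theorem}

\begin{proof}
Fix $t>0$ and let $\gamma=t/k$ for $k\in\N$. Let $(X^\gamma_n,V^\gamma_n)$ solve \eqref{eq:MSGD} with $\theta=0$ and
\[
D_{n+1}=\gamma^{-1}\Sigma(X_n^\gamma)(\mathsf W_{(n+1)\gamma}-\mathsf W_{n\gamma}).
\]
The noise assumption of Theorem~\ref{thm:upper} holds with $\sigma/\gamma$ in place of $\sigma$. Hence \eqref{eq:cond} holds with $\tau=C_L$ for large $k$.

The pair $(X_n^\gamma-\gamma V_n^\gamma,V_n^\gamma)$ is the Euler--Maruyama scheme for \eqref{eq:SDE} with $\nabla f$ and $\Sigma$ evaluated at $x+\gamma v$ instead of $x$. These coefficients are uniformly Lipschitz and differ from the original ones by $O(\gamma|v|)$. The standard Gronwall estimate for this scheme therefore gives
\[
\max_{n\le k}\bigl(|X_n^\gamma-X_{n\gamma}|+|V_n^\gamma-V_{n\gamma}|\bigr)\to0
\]
in $L^2$, and almost surely along a subsequence. On $\{T_\cD>t\}$, the path $(X_u)_{u\le t}$ has positive distance from the complement of $\cD$. So the event $\IA_{k-1}$ eventually occurs along the subsequence. The claim follows from Theorem~\ref{thm:upper}(i) and Fatou's lemma.
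\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds if $C_L\ge CL$. For every $B\in\N$ there is $d\le CBN_*^5$ such that, for every algorithm of batch size $B$, some $(f,G)\in\cP_d$ with $f(0)>0$ satisfies:
\begin{enumerate}
\item[(i)] With probability at least $\frac12$, $\;f(X_n)\ge c\,e^{-Cn/N_*}f(0)$ for all $n\in\N_0$.
\item[(ii)] Almost surely, $\liminf_{n\to\infty}\frac1n\log f(X_n)\ge-C/N_*$.
\end{enumerate}
\end{theorem}

The hard function has infinitely many levels, one for each length scale. A level consists of $T\asymp\Lambda/L$ blocks, and a block contains $K\asymp\sqrt{C_L/\Lambda}$ unknown unit vectors. A convex maximum forces the vectors of a block to be found one at a time. A slightly non-convex gate hides each block until half of the previous one is known. The noise delays each discovery.

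We use the same smoothed maximum within a block and across levels. For finitely many reals $a_j$ and widths $\delta_j>0$, let
\[
\cM(a)=\max\Bigl\{\sum_j\bigl(w_ja_j-\tfrac12\delta_jw_j^2\bigr):\ w_j\ge0,\ \sum_jw_j\le1\Bigr\}.
\]
The unique maximizer is $w_j=(a_j-z)_+/\delta_j$, with a multiplier $z\ge0$ that vanishes unless $\sum_jw_j=1$. We call $w_j$ the \emph{weight} of the entry $a_j$. Since $w_l\le1$, we have $z\ge a_l-\delta_l$ for every $l$. This gives the following properties.
\begin{enumerate}
\item[(M1)] $\cM$ is convex, and $\nabla\cM=w$ is $(\min_j\delta_j)^{-1}$-Lipschitz continuous.
\item[(M2)] $w_j=0$ if $a_j\le0$, or if $a_j\le a_l-\delta_l$ for some $l$. Deleting entries of weight zero changes neither $\cM$ nor the other weights. If $a_l>\delta_l$ for some $l$, then $\sum_jw_j=1$.
\item[(M3)] $\max_j(a_j-\frac12\delta_j)\le\cM(a)\le\sum_jw_ja_j$, and $\cM(a)\ge\frac12\sum_j\delta_jw_j^2$.
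\end{enumerate}

\subsection{One level}
Let $T,d_0\in\N$, let $K\ge2$ be even, and put $d=TKd_0$. We write $y\in\R^d$ as $(y_{ij})_{i\le T,\,j\le K}$ with $y_{ij}\in\R^{d_0}$. The $i$-th block is $y_i=(y_{ij})_{j\le K}$, and $\nabla_i$ is the gradient with respect to it. In this section, $\|\cdot\|$ is the norm
\[
\|y\|=\frac1T\sum_{i=1}^T\max_{j\le K}|y_{ij}| .
\]
Fix a smooth non-increasing function $\psi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $\delta=1/(24K)$ and $\ell_j=\frac34-3j\delta\in[\frac58,\frac34]$. Given unit vectors $u=(u_{ij})$, write $t_{ij}=\langle u_{ij},y_{ij}\rangle$ and define
\[
a_{ij}=\ell_j-t_{ij},\qquad b_{ij}=\sqrt{1+|y_{ij}|^2}-2,\qquad\phi_{i+1}=\frac2K\sum_{j=1}^K\psi(t_{ij}),\qquad\phi_1=0 .
\]
With all widths equal to $\delta$, set
\[
h_i=\cM(\phi_i,a_{i1},\dots,a_{iK},b_{i1},\dots,b_{iK}),\qquad F_u(y)=\frac1T\sum_{i=1}^Th_i .
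\]

\begin{lemma}\label{lem:level}
Let $F=F_u$, and let $y^*$ satisfy $|y^*_{ij}-u_{ij}|\le\frac18$ for all $i,j$.
\begin{enumerate}
\item[(i)] $\|y\|-3\le F(y)\le\|y\|+2$ and $0\le F(y)\le C\|y-y^*\|$.
\item[(ii)] $|\nabla F|^2\le C/T$, and $\nabla F$ is $CK/T$-Lipschitz continuous. The function $F+\frac C{TK}|\cdot|^2$ is convex, and $F$ itself is convex if $T=1$.
\item[(iii)] $\langle\nabla_iF(y),y_i-y_i^*\rangle\ge0$ for all $i$. If $F(y)>\frac1{16}$, there is an $i$ with
\[
\langle\nabla_iF(y),y_i-y_i^*\rangle\ge\frac{|y_i-y_i^*|}{81T\sqrt K}>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At $y^*$ we have $t^*_{ij}\ge\frac78$, and all entries $\phi_i,a_{ij},b_{ij}$ are non-positive.

(i): Every entry of $h_i$ is at most $\max_j|y_{ij}|+2$, and $b_{ij}\ge|y_{ij}|-2$. Comparing with $y^*$, every entry of $h_i$ is also at most $C$ times the largest of the distances $|y_{i'j}-y^*_{i'j}|$ with $i'\in\{i-1,i\}$. Now apply (M3).

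(ii): The entries of $h_i$ depend only on the blocks $i-1$ and $i$. The gradients of $a_{i1},\dots,a_{iK}$ are orthonormal. Those of $b_{i1},\dots,b_{iK}$ are orthogonal with norm at most one, and $|\nabla\phi_i|\le C$. So the Jacobian of the vector of entries has norm at most $C$, and so has the Hessian of each entry. By (M1), $|\nabla h_i|\le C$ and $\nabla h_i$ is $C/\delta$-Lipschitz continuous. Each block occurs in at most two of the $h_i$, which gives the first two claims.

The entries $a_{ij},b_{ij}$ are convex, and the Hessian of $\phi_i$ has norm at most $C/K$. Hence $h_1$ and $h_i+\frac CK|y_{i-1}|^2$, $i\ge2$, are maxima of convex functions.

(iii): Let $w_{ij},w'_{ij},w''_i$ be the weights of $a_{ij},b_{ij},\phi_i$, and put $w''_{T+1}=0$. Since $a_{ij}$ and $b_{ij}$ are convex and non-positive at $y^*$,
\[
T\langle\nabla_iF(y),y_i-y_i^*\rangle\ge\sum_j(w_{ij}a_{ij}+w'_{ij}b_{ij})+\frac{2w''_{i+1}}K\sum_j\psi'(t_{ij})(t_{ij}-t^*_{ij}).
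\]
The first sum is non-negative by (M2). The second is non-negative because $\psi'\le0$, and $\psi'(t)\neq0$ only for $t<\frac12$.

If $F(y)>\frac1{16}$, let $i$ be the first index with $h_i>\frac1{16}$. We claim that $\phi_i=0$. This is clear for $i=1$. For $i>1$, (M3) gives $a_{i-1,j}\le\frac1{16}+\frac\delta2\le\frac18$, so $t_{i-1,j}\ge\frac12$ for all $j$, as required. By (M3), the first sum above is then at least $h_i$, and in particular $y_i\ne y_i^*$. Moreover, $|y_{ij}-y^*_{ij}|\le h_i+5\le81h_i$ for all $j$. Thus $|y_i-y_i^*|\le81\sqrt Kh_i$.
\end{proof}

\subsection{The objective function and the noise}
Let $r=1/64$, and for each $k\in\Z$ let $u^k=(u^k_{ij})$ be a family of unit vectors. Define centers by $c_0=0$ and $c_{k+1}=c_k+r^ku^k$ for $k\in\Z$, and put $x^*=\lim_{k\to\infty}c_k$. Level $k$ is given by
\[
y^k(x)=r^{-k}(x-c_k),\qquad F_k(x)=F_{u^k}(y^k(x)),\qquad A_k(x)=r^{2k}\bigl(F_k(x)-\tfrac1{16}\bigr).
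\]
The entry $A_k$ has width $\delta_k=r^{2k}/16$. The components of $y^k(x^*)$ are within $1/63$ of those of $u^k$, so Lemma~\ref{lem:level} applies with $y^*=y^k(x^*)$.

\begin{lemma}\label{lem:dominate}
If $F_k(x)\ge\frac14$, then $A_k(x)-\delta_k\ge r^{2k}/8$ and $A_l(x)\le A_k(x)-\delta_k$ for all $l>k$.
\end{lemma}

\begin{proof}
We have $A_k-\delta_k=r^{2k}(F_k-\frac18)\ge\frac12r^{2k}F_k$. Since $\|y^l\|\le r^{k-l}(\|y^k\|+2)$, Lemma~\ref{lem:level}(i) gives
\[
A_l\le r^{2k+1}(\|y^k\|+4)\le r^{2k+1}(F_k+7)\le29r^{2k+1}F_k\le\tfrac12r^{2k}F_k.\qedhere
\]
\end{proof}

Define
\[
f(x)=\sup_{n\in\N}\cM\bigl((A_k(x))_{|k|\le n}\bigr).
\]
All $A_k(x^*)$ are negative, so $f(x^*)=0$. Let $x\ne x^*$ and $\Delta=\|x-x^*\|$. By Lemma~\ref{lem:level}(i), $A_k(x)>0$ implies $r^k\le C\Delta$, and $F_{k-1}(x)<\frac14$ implies $\Delta\le6r^{k-1}$. By (M2) and Lemma~\ref{lem:dominate}, for large $n$ only levels with
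\begin{equation}\label{eq:window}
c\Delta\le r^k\le C\Delta
\end{equation}
can have positive weight. Near $x$, the function $f$ is therefore the smoothed maximum of at most $C$ levels with $r^k\asymp\Delta$. In particular, the weights $w_k(x)$ of the levels are well defined, and
\begin{equation}\label{eq:grad}
\nabla f(x)=\sum_kw_k(x)\,r^k\,\nabla F_{u^k}(y^k(x)).
\end{equation}
Since $F_k(x)\to\infty$ as $k\to\infty$, (M2) also gives $\sum_kw_k(x)=1$.

Let $w^k_{ij}$ be the weight of $a_{ij}$ within its block at level $k$. This entry contributes to \eqref{eq:grad} the vector with component $-w_kw^k_{ij}r^ku^k_{ij}/T$ at position $(i,j)$ and zero elsewhere. Let $v(x)$ be the last non-zero contribution of this kind in the lexicographic order of $(k,i,j)$. Put $v(x)=0$ if there is none, or if $x=x^*$. For a Bernoulli variable $\xi$ with mean $p\in(0,1]$, define
\[
G(x,\xi)=\nabla f(x)+\Bigl(\frac\xi p-1\Bigr)v(x).
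\]

\begin{proposition}\label{prop:class}
For every choice of $(u^k)_{k\in\Z}$:
\begin{enumerate}
\item[(i)] $\nabla f$ is $CK/T$-Lipschitz continuous on $\R^d$. The function $f+\frac C{TK}|\cdot|^2$ is convex, and $f$ is convex if $T=1$.
\item[(ii)] $|\nabla f|^2\ge\frac c{T^2K}f$ on $\R^d$, and $0<f(0)\le C$.
\item[(iii)] $G$ is unbiased, and $\E[|G(x,\xi)-\nabla f(x)|^2]\le\frac{32}{T^2}(\frac1p-1)f(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (M3), Lemma~\ref{lem:level} and \eqref{eq:window}, we have $0\le f\le C\Delta^2$ and $|\nabla f|\le C\Delta$. So $f$ is continuously differentiable also at $x^*$.

(i): Near $x\ne x^*$ only boundedly many levels matter. For these, $|\nabla A_k|^2\le C\Delta^2/T$ and $\delta_k\ge c\Delta^2$, and $\nabla A_k$ is $CK/T$-Lipschitz continuous. By (M1), the local Lipschitz constant of $\nabla f$ is at most $CK/T+C/T$. By continuity at $x^*$, this bound is global. The convexity statements hold for each $A_k$ by Lemma~\ref{lem:level}(ii). They pass to non-negative combinations with total weight at most one, and then to the supremum.

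(ii): Let $x\neq x^*$. Some level $k$ has $w_k\ge c$, and then $F_k(x)>\frac1{16}$. Choose $i$ for this level as in Lemma~\ref{lem:level}(iii). For every level $l$, the vector $y^l_i(x)-y^l_i(x^*)$ is a positive multiple of $x_i-x_i^*$. So every term of \eqref{eq:grad} has a non-negative component in this direction, and
\[
|\nabla f(x)|\ge\Bigl\langle\nabla_if(x),\frac{x_i-x_i^*}{|x_i-x_i^*|}\Bigr\rangle\ge\frac{w_kr^k}{81T\sqrt K}\ge\frac{c\Delta}{T\sqrt K}.
\]
Together with $f\le C\Delta^2$, this is the PL-inequality. The bounds on $f(0)$ follow from $0<\|x^*\|\le2$ and (M3).

(iii): The variance equals $(\frac1p-1)|v(x)|^2$. If $v(x)$ comes from level $k$, then (M3) gives $T^2|v(x)|^2\le w_k^2r^{2k}\le32f(x)$.
\end{proof}

\subsection{The number of rounds per level}
Let all $u^k_{ij}$ be independent and uniformly distributed on the unit sphere of $\R^{d_0}$. Fix an algorithm of batch size $B$ and number its rounds $0,1,\dots$. We treat the output $X_n$ as an additional query in round $n$, so a round has at most $2B$ queries. Put
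\begin{gather*}
J=\Bigl\lceil\frac T2\Bigr\rceil\frac K2,\qquad\bar p=\min(1,2Bp),\qquad N=\Bigl\lceil\frac J{4\bar p}\Bigr\rceil,\\
d_0=8BNTK\,(320T/\delta)^2 .
\end{gather*}
Let $n_{-1}=0$. For $k\ge0$, let $n_k\in\N_0\cup\{\infty\}$ be the first round $n\ge n_{k-1}$ that contains a query $x$ with $F_k(x)<\frac14$. Let $\cG_k$ be generated by the seed, by $(u^l)_{l\le k}$, by $n_k$, and by the coins $\xi$ of the rounds before $n_k$.

By Lemma~\ref{lem:dominate} and (M2), the answers in the rounds before $n_k$ can be computed from the levels $l\le k$. Hence the event $\{n_k=n\}$, and on this event all queries up to round $n$, are determined by the seed, by $(u^l)_{l\le k}$ and by the coins before round $n$. Consequently, given $\cG_k$ and on $\{n_k<\infty\}$, the vectors $u^{k+1}_{ij}$ and the coins from round $n_k$ on are independent and have their original laws.

\begin{proposition}\label{prop:time}
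For every $k\ge0$, $\;\P(n_k\ge n_{k-1}+N\,|\,\cG_{k-1})\ge\frac12$.
\end{proposition}

\begin{proof}
We condition on $\cG_{k-1}$ and may assume $n_{k-1}<\infty$. We number the rounds from $n_{k-1}$ on by $s=0,\dots,N-1$, and write $u=u^k$ and $y=y^k(x)$.

\emph{The front.} Call a round lucky if at least one of its coins equals $1$. By Markov's inequality, the probability that at least $J$ of the first $N-1$ rounds are lucky is at most $(N-1)\bar p/J\le\frac14$. We fix an outcome of the coins for which this does not happen.

Order the pairs $\nu=(i,j)$ lexicographically. Let $\nu_1<\dots<\nu_J$ be those with $i\le\lceil T/2\rceil$ and $j\le K/2$. The front in round $s$ is $\nu(s)=\nu_{1+l}$, where $l$ is the number of lucky rounds before $s$. A query in round $s$ is \emph{far} if $\|y\|\ge320$. It is \emph{blind} if it is far, or if $|t_\nu|\le\delta$ for all pairs $\nu\ge\nu(s)$.

\emph{Blind queries.} A far query has $F_k\ge\frac14$ by Lemma~\ref{lem:level}(i). It also has $F_{k-1}\ge320r-4\ge\frac14$, so all levels $l\ge k$ have weight zero.

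Now consider a blind query that is not far, and let $\nu(s)=(i,j)$. It has three properties.
\begin{itemize}
\item For $i'\ge\lceil T/2\rceil$ we have $h_{i'}\ge a_{i'K}-\frac\delta2\ge\frac12$. So $F_k\ge\frac14$, and all levels $l>k$ have weight zero.
\item For $\nu\ge\nu(s)$ we have $\psi(t_\nu)=1$ and $\psi'(t_\nu)=0$.
\item For $\nu>\nu(s)$ the entry $a_\nu$ has weight zero. Indeed, for $j'>j$ we have $a_{ij'}\le\ell_j-2\delta\le a_{ij}-\delta$. For $i'>i$, at least half of the pairs in block $i'-1$ lie beyond the front. So $\phi_{i'}\ge1$ and $a_{i'j'}\le\frac34+\delta\le\phi_{i'}-\delta$ for all $j'$.
\end{itemize}
Every blind query has $F_k\ge\frac14$. It therefore suffices to show that, with probability at least $\frac34$, all queries in the $N$ rounds are blind.

\emph{Reduced answers.} We define a reduced answer to every query, blind or not. For a far query, we compute $f$ and $G$ after deleting all levels $l\ge k$. For any other query, we delete the levels $l>k$. At level $k$ we also delete the entries $a_\nu$ with $\nu>\nu(s)$, and replace $\psi(t_\nu)$ by the constant $1$ for $\nu\ge\nu(s)$. By the properties above and (M2), the reduced answer to a blind query is the true answer.

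The reduced answer does not involve $u_\nu$ for $\nu>\nu(s)$. It involves $u_{\nu(s)}$ only through the number $t_{\nu(s)}$ and through the contribution of $a_{\nu(s)}$ to the gradient. If this contribution is non-zero, it is the last non-zero one, so it is removed from $G$ when $\xi=0$.

\emph{All queries are likely to be blind.} Run the algorithm with reduced answers. Fix a pair $\nu$ and condition on all $u_{\nu'}$ with $\nu'\ne\nu$. The rounds with $\nu\ge\nu(s)$ form an initial segment, which is determined by the coins. In each of them except possibly the last, either $\nu>\nu(s)$ or the round is not lucky.

Let $z_1,\dots,z_n$, with $n\le2BN$, be the components $y_\nu$ of the queries in this segment. By the previous step, each $z_l$ is a function of $\langle u_\nu,z_1\rangle,\dots,\langle u_\nu,z_{l-1}\rangle$. Apply the Gram--Schmidt procedure, inserting a new direction whenever $z_l$ lies in the span of the earlier ones. This produces adaptively chosen orthonormal vectors $e_1,\dots,e_n$ whose span contains all $z_l$.

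Given its first $l-1$ coordinates in this frame, the remaining part of $u_\nu$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_{l-1}$. Hence these coordinates have the same joint law as in a fixed frame. The projection $\Pi$ onto the span thus satisfies $\E[|\Pi u_\nu|^2]=n/d_0$.

A query in the segment that is not far has $|y_\nu|\le320T$, so $|t_\nu|\le320T|\Pi u_\nu|$. By Markov's inequality and a union bound over $\nu$, the reduced run contains a query that is not blind with probability at most
\[
TK\Bigl(\frac{320T}\delta\Bigr)^2\frac{2BN}{d_0}=\frac14 .
\]
If all queries of the reduced run are blind, then by induction over the rounds it coincides with the true run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Multiply $f$ and $G$ by a universal constant times $LT^2K$, so that the PL-inequality holds with constant $L$. This does not change the information in the answers. By Proposition~\ref{prop:class}, there is a universal $C_0\ge1$ such that the rescaled pair belongs to $\cP_d$ provided that
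\[
C_0LTK^2\le C_L,\qquad C_0LK\Bigl(\frac1p-1\Bigr)\le\sigma,
\]
and either $T=1$ or $C_0LT\le\rho$. Assume $C_L\ge4C_0L$ and choose
\[
T=\max\Bigl(1,\Bigl\lfloor\frac\rho{4C_0L}\Bigr\rfloor\Bigr).
\]
Let $K\ge2$ be the largest even integer with $C_0LTK^2\le C_L$, and let $\frac1p=1+\frac\sigma{C_0LK}$. All conditions then hold. Moreover, $T\asymp\Lambda/L$, $TK\asymp\sqrt{C_L\Lambda}/L$ and
\[
N\asymp TK\Bigl(1+\frac\sigma{BLK}\Bigr)\asymp N_*,\qquad d=TKd_0\le CBN(TK)^4\le CBN_*^5 .
\]
The assertions are invariant under the rescaling, so we continue with the unscaled $f$.

Let $I_k=\1_{\{n_k\ge n_{k-1}+N\}}$. Proposition~\ref{prop:time} gives $\E[4^{-I_k}|\cG_{k-1}]\le\frac58$. Hence
\[
(8/5)^k\,4^{-(I_0+\dots+I_{k-1})},\qquad k\in\N_0,
\]
is a non-negative supermartingale started at $1$. Its supremum $Z$ is almost surely finite, and $\P(Z\le2)\ge\frac12$. Since $n_{k-1}\ge N(I_0+\dots+I_{k-1})$, we obtain $(8/5)^k\le Z\,4^{n_{k-1}/N}$. In particular, $n_k\to\infty$.

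Given $n$, choose $k\ge0$ with $n_{k-1}\le n<n_k$. Then $F_k(X_n)\ge\frac14$. By Lemma~\ref{lem:dominate}, (M3) and $r^{-2}\le(8/5)^{18}$,
\[
f(X_n)\ge\frac{r^{2k}}8\ge\frac18\,Z^{-18}\,4^{-18n/N}.
\]
By Fubini's theorem, there is a fixed realization of $(u^k)_{k\in\Z}$ for which $Z$ is almost surely finite and $Z\le2$ with probability at least $\frac12$. Since $f(0)\le C$, both assertions follow.
\end{proof}

\end{document}
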